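\documentclass[reqno]{amsart}
\usepackage[left=1in,right=1in,top=.95in,bottom=.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\Nul}{\mathscr{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A short proof of the free HSI inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the free HSI inequality of Fathi and Nelson, for every self-adjoint tuple in a tracial von Neumann algebra. The relative free Fisher information and the free Stein discrepancy bound the same linear form on polynomials, and an orthogonality argument merges the two bounds into a single estimate that can be inserted in the definition of the non-microstates free entropy. The proof also yields a stronger inequality, which is an equality for dilations of a standard semicircular tuple.
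\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{The HSI inequality}

The Gaussian logarithmic Sobolev inequality (LSI) controls relative entropy by relative Fisher information. Ledoux, Nourdin and Peccati \cite{LNP15} discovered that the control improves once the Stein discrepancy is taken into account, and named the result the HSI inequality. Its counterpart in free probability is due to Fathi and Nelson \cite[Theorem 2.6]{FN17}. For a self-adjoint $n$-tuple $X$ in a tracial von Neumann algebra, a standard semicircular $n$-tuple $S$, and the potential $V_\rho=\frac{\rho}{2}\sum_j t_j^2$ with $\rho>0$, it reads
\[
\chi^*(X\mid V_\rho)-\chi^*(\rho^{-1/2}S\mid V_\rho)\leq \frac12\,\Sigma^*(X\mid V_\rho)^2\log\left(1+\frac{\Phi^*(X\mid V_\rho)}{\rho\,\Sigma^*(X\mid V_\rho)^2}\right).
\]
Here $\chi^*$, $\Phi^*$ and $\Sigma^*$ denote the relative non-microstates free entropy, free Fisher information and free Stein discrepancy. The inequality contains the free LSI of Biane and Speicher \cite{BS01} for these potentials.

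\subsection*{Earlier proofs}

The argument in \cite{FN17} is modelled on the Gaussian one. A de Bruijn formula is established along the free Ornstein--Uhlenbeck flow, and is integrated using the convergence of the entropy at infinite time. The Fisher information along the flow is then estimated twice: by its initial value, through Voiculescu's formulas for the conjugate variables of a free sum, and by the Stein discrepancy, through adjoints of unbounded derivations applied to an optimal Stein kernel. Finally the time axis is cut in two and the cut is optimized. C\'ebron \cite[Lemma 2.6]{Ceb18} later obtained the second estimate more directly, without assuming finite Fisher information, and Diez \cite{Die23} gave variants of the inequality for Stein kernels of higher order.

\subsection*{A proof by duality}

We work with test polynomials instead. Both $\Phi^*(X\mid V_\rho)$ and $\Sigma^*(X\mid V_\rho)$ bound one linear form $L(Q)$, the former in terms of $Q(X)$ and the latter in terms of the Jacobian $[\J Q](X)$. If $Q$ is obtained from $P(X+\sqrt t S)$ by integrating out $S$, then orthogonality gives
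\[
\|Q(X)\|_2^2+t\,\|[\J Q](X)\|_{\HS}^2\leq\|P(X+\sqrt tS)\|_2^2 .
\]
The dual statement is a bound on the Fisher information of $X+\sqrt tS$, which is the quantity integrated in the definition of $\chi^*$. The HSI inequality follows by a change of variable.

Thus one estimate replaces two, and there is no cut to optimize. We never differentiate the entropy or take its limit along a flow, we use no unbounded operators, and the LSI needs no separate proof. Stein kernels enter only through the Cauchy--Schwarz inequality at time zero. Beyond the definitions, the only result we take from free probability is the semicircular integration by parts formula \eqref{ibp}.

Several ingredients have earlier sources. Part (i) of Lemma \ref{projection} is Voiculescu's relation between difference quotients and conditional expectations \cite{Voi00}, which C\'ebron \cite{Ceb18} applied to Stein kernels; we include a proof. Part (ii) is a free version of the reverse Poincar\'e inequality for the heat semigroup \cite[Section 4.7]{BGL14}, and the isometry behind it is also used in \cite{FN17, Ceb18}. The Stein identity is treated as a bounded linear form in \cite{CFM18}, and estimating Fisher information by duality is a classical device (see for instance \cite[Section 3.4]{CGP26}). Closest to our route is \cite[Remark 2.6]{LNP15}, where the Gaussian analogues of Lemma \ref{fisher} and of the inequality in Corollary \ref{sharp} are stated as refinements of the semigroup proof. We are not aware of earlier free versions of these two statements.

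\section{Definitions and Notation}

Throughout, $M$ is a von Neumann algebra with a faithful normal tracial state $\tau$, and $X=(x_1,\ldots,x_n)\in M^n$ has self-adjoint entries. We write $\A$ for the unital algebra they generate. The tuple $S=(s_1,\ldots,s_n)\in M^n$ is free from $X$ and \emph{standard semicircular}: its entries are free centered semicircular operators of variance $1$.

\subsection{Norms and derivations}

We equip $L^2(M)$ with $\langle a,b\rangle_2=\tau(b^*a)$. We identify $L^2(M\bar\otimes M^{op})$ with $L^2(M)\otimes L^2(M)$, whose inner product is $\langle a\otimes b,c\otimes d\rangle_{\HS}=\langle a,c\rangle_2\langle b,d\rangle_2$. Inner products of tuples and of matrices are summed over the entries, and $\one$ is the $n\times n$ diagonal matrix with diagonal entries $1\otimes1$.

Let $\Pol=\C\langle T\rangle$ be the algebra of polynomials in non-commuting indeterminates $T=(t_1,\ldots,t_n)$. The free difference quotients are the linear maps given on monomials by $\partial_kw=\sum_{w=w't_kw''}w'\otimes w''$. The Jacobian of $P=(p_1,\ldots,p_n)\in\Pol^n$ is $\J P=(\partial_kp_j)_{j,k}$.

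Let $U=(u_1,\ldots,u_n)$ be further indeterminates. For every monomial $w\in\C\langle T,U\rangle$ one has
\begin{equation}\label{ibp}
\tau\big(s_k\,w(X,S)\big)=\sum_{w=w'u_kw''}\tau\big(w'(X,S)\big)\,\tau\big(w''(X,S)\big).
\end{equation}
This standard identity (see \cite[Section 3]{Voi98}) is the moment-cumulant formula \cite[Lecture 11]{NS06}, given that the only non-zero free cumulant of the entries of $X$ and $S$ involving $s_k$ is $\kappa_2(s_k,s_k)=1$.

\subsection{Relative free Fisher information and entropy}

We follow \cite{Voi98, FN17}. A tuple $\Xi\in L^2(W^*(X))^n$ consists of \emph{conjugate variables} to $X$ if
\[
\langle P(X),\Xi\rangle_2=\langle[\J P](X),\one\rangle_{\HS}\qquad\forall P\in\Pol^n .
\]
In that case $\Phi^*(X)=\|\Xi\|_2^2$ and $\Phi^*(X\mid V_\rho)=\|\Xi-\rho X\|_2^2$; if there is no such tuple, both are $+\infty$. The choice $P=T$ shows that $\langle X,\Xi\rangle_2=n$, whence
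\begin{equation}\label{square}
\Phi^*(X\mid V_\rho)=\Phi^*(X)-2n\rho+\rho^2\|X\|_2^2 .
\end{equation}
The \emph{non-microstates free entropy} and its relative version are
\begin{equation}\label{entropy}
\chi^*(X)=\frac12\int_0^\infty\left(\frac{n}{1+t}-\Phi^*(X+\sqrt tS)\right)dt+\frac n2\log(2\pi e),\qquad
\chi^*(X\mid V_\rho)=\frac\rho2\|X\|_2^2-\chi^*(X).
\end{equation}
By \eqref{ibp}, $\sigma S$ has conjugate variables $\sigma^{-1}S$ for $\sigma>0$. This gives the familiar value
\begin{equation}\label{reference}
\chi^*(\rho^{-1/2}S\mid V_\rho)=\frac n2-\frac n2\log\frac{2\pi e}{\rho}.
\end{equation}

\subsection{Free Stein discrepancy}

A \emph{free Stein kernel} for $X$ relative to $V_\rho$ is an $n\times n$ matrix $A$ over $L^2(M)\otimes L^2(M)$ such that
\[
\rho\,\langle P(X),X\rangle_2=\langle[\J P](X),A\rangle_{\HS}\qquad\forall P\in\Pol^n .
\]
The \emph{free Stein discrepancy} $\Sigma^*(X\mid V_\rho)$ is the infimum of $\|A-\one\|_{\HS}$ over all such $A$, with $\inf\emptyset=+\infty$.

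\section{The Free HSI Inequality}

Fix $\rho>0$. We abbreviate $I=\Phi^*(X\mid V_\rho)$ and $\Sigma=\Sigma^*(X\mid V_\rho)$, and for $t>0$ we put
\[
Y_t=X+\sqrt tS,\qquad \rho_t=\frac{\rho}{1+\rho t},\qquad h(t)=\left(\frac1I+\frac{t}{\Sigma^2}\right)^{-1},
\]
where $1/0=\infty$ and $1/\infty=0$.

\subsection{Integrating out the semicircular variables}

\begin{lem}\label{projection}
For every $t>0$ and $P\in\Pol^n$ there is $Q\in\Pol^n$ such that:
\begin{itemize}
\item[(i)] the entries of $P(Y_t)-Q(X)$ are orthogonal to $\A$, and those of $[\J P](Y_t)-[\J Q](X)$ are orthogonal to $\A\otimes\A$;
\item[(ii)] $\|Q(X)\|_2^2+t\,\|[\J Q](X)\|_{\HS}^2\leq\|P(Y_t)\|_2^2$.
\end{itemize}
\end{lem}

\begin{proof}
It suffices to treat a single entry $p$ of $P$.

(i) Let $\Nul\subset\C\langle T,U\rangle$ be the span of the products
\[
w=a_0b_1a_1\cdots b_ma_m,\qquad m\geq1,\quad a_i\in\Pol,\quad b_i\in\C\langle U\rangle,
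\]
in which every factor, except possibly $a_0$ and $a_m$, has trace zero at $(X,S)$. Centering the factors of an arbitrary product and inducting on $m$ shows that $\C\langle T,U\rangle=\Pol+\Nul$. So we can write
\[
p(T+\sqrt tU)=q+f,\qquad q\in\Pol,\quad f\in\Nul,
\]
and we take $q$ as the corresponding entry of $Q$.

Freeness gives $\tau(w(X,S))=0$ for each $w$ as above. Since $\Pol\Nul\subset\Nul$, every element of $\Nul$ evaluates to a vector orthogonal to $\A$. In particular $p(Y_t)-q(X)\perp\A$.

Now extend $\partial_k$ to $\C\langle T,U\rangle$, cutting at the letters $t_k$ only. Each term of $\partial_kw$ comes from a cut inside some $a_i$. Its left leg belongs to $\Nul$ if $i\geq1$, and its right leg does if $i=0$. Hence $[\partial_kp](Y_t)-[\partial_kq](X)=[\partial_kf](X,S)$ is orthogonal to $\A\otimes\A$.

(ii) Write $(a\otimes b)\#s_k=as_kb$, and note that $\langle z,as_kb\rangle_2=\tau(s_ka^*zb^*)$ for $z\in M$. For $c\in\A$ and $\eta,\zeta\in\A\otimes\A$, formula \eqref{ibp} therefore gives
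\[
\langle c,\eta\#s_k\rangle_2=0,\qquad
\langle\zeta\#s_j,\eta\#s_k\rangle_2=\delta_{jk}\langle\zeta,\eta\rangle_{\HS},\qquad
\langle p(Y_t),\eta\#s_k\rangle_2=\sqrt t\,\langle[\partial_kp](Y_t),\eta\rangle_{\HS}.
\]
Set $g=q(X)+\sqrt t\sum_k[\partial_kq](X)\#s_k$. The first two identities compute $\|g\|_2^2$, while the third and (i) compute $\langle p(Y_t),g\rangle_2$:
\[
\|g\|_2^2=\|q(X)\|_2^2+t\sum_{k=1}^n\|[\partial_kq](X)\|_{\HS}^2=\langle p(Y_t),g\rangle_2 .
\]
By Cauchy--Schwarz, $\|g\|_2\leq\|p(Y_t)\|_2$.
\end{proof}

\subsection{From Fisher information to entropy}

\begin{lem}\label{fisher}
For every $t>0$,
\[
\Phi^*(Y_t\mid V_{\rho_t})\leq\frac{h(t)}{(1+\rho t)^2}.
\]
\end{lem}

\begin{proof}
We may assume $h(t)<\infty$. Consider the linear form
\[
L(Q)=\langle[\J Q](X),\one\rangle_{\HS}-\rho\langle Q(X),X\rangle_2,\qquad Q\in\Pol^n.
\]
It equals $\langle Q(X),\Xi-\rho X\rangle_2$ if $X$ has conjugate variables $\Xi$, and it equals $\langle[\J Q](X),\one-A\rangle_{\HS}$ for each free Stein kernel $A$. So $L=0$ if $I$ or $\Sigma$ vanishes, and otherwise
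\[
I^{-1}|L(Q)|^2\leq\|Q(X)\|_2^2,\qquad \Sigma^{-2}|L(Q)|^2\leq\|[\J Q](X)\|_{\HS}^2 .
\]
Given $P\in\Pol^n$, take $Q$ as in Lemma \ref{projection}. Adding $t$ times the second inequality to the first and using part (ii), we get $|L(Q)|^2\leq h(t)\|P(Y_t)\|_2^2$. Of course this also holds when $L=0$.

On the other hand, $\langle P(Y_t),\sqrt tS\rangle_2=t\langle[\J P](Y_t),\one\rangle_{\HS}$ by \eqref{ibp}. Together with part (i), this yields
\begin{align*}
L(Q)&=\langle[\J P](Y_t),\one\rangle_{\HS}-\rho\langle P(Y_t),X\rangle_2\\
&=(1+\rho t)\Big(\langle[\J P](Y_t),\one\rangle_{\HS}-\rho_t\langle P(Y_t),Y_t\rangle_2\Big).
\end{align*}
The expression in large parentheses is linear in $P$ and has modulus at most $\sqrt{h(t)}\,\|P(Y_t)\|_2/(1+\rho t)$. By the Riesz representation theorem it equals $\langle P(Y_t),Z\rangle_2$ for some $Z\in L^2(W^*(Y_t))^n$ with $\|Z\|_2^2\leq h(t)/(1+\rho t)^2$. This says that $Y_t$ has conjugate variables $Z+\rho_tY_t$, so $\Phi^*(Y_t\mid V_{\rho_t})=\|Z\|_2^2$.
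\end{proof}

As in \cite{LNP15}, the right-hand side below is read as $0$ if $\Sigma=0$, as $I/(2\rho)$ if $\Sigma=\infty$, and as $+\infty$ if $I=\infty$ and $\Sigma>0$. In all cases it equals $\frac12\int_0^{1/\rho}h(v)\,dv$.

\begin{thm}[Fathi--Nelson]\label{hsi}
For every $n$-tuple $X$ of self-adjoint operators in $(M,\tau)$ and every $\rho>0$,
\[
\chi^*(X\mid V_\rho)-\chi^*(\rho^{-1/2}S\mid V_\rho)\leq \frac12\,\Sigma^*(X\mid V_\rho)^2\log\left(1+\frac{\Phi^*(X\mid V_\rho)}{\rho\,\Sigma^*(X\mid V_\rho)^2}\right).
\]
\end{thm}

\begin{proof}
Since $\|Y_t\|_2^2=\|X\|_2^2+nt$ and $t=\rho_t^{-1}-\rho^{-1}$, formula \eqref{square} gives
\[
\Phi^*(Y_t\mid V_{\rho_t})=\Phi^*(Y_t)-n\rho_t+\rho_t^2\left(\|X\|_2^2-\frac n\rho\right).
\]
We have $\int_0^\infty\rho_t^2\,dt=\rho$ and $\int_0^\infty\big(\rho_t-\frac1{1+t}\big)dt=\log\rho$. Hence, by \eqref{entropy}, \eqref{reference} and Lemma \ref{fisher},
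\begin{equation}\label{integrated}
\chi^*(X\mid V_\rho)-\chi^*(\rho^{-1/2}S\mid V_\rho)=\frac12\int_0^\infty\Phi^*(Y_t\mid V_{\rho_t})\,dt\leq\frac12\int_0^\infty\frac{h(t)}{(1+\rho t)^2}\,dt .
\end{equation}
Substitute $v=t/(1+\rho t)$, so that $dv=(1+\rho t)^{-2}dt$. As $v\leq t$ and $h$ is non-increasing, the last expression is at most $\frac12\int_0^{1/\rho}h(v)\,dv$.
\end{proof}

\section{A sharper form of the inequality}

The integral in \eqref{integrated} can also be evaluated exactly. This gives the free analogue of the entropy bound in \cite[Remark 2.6]{LNP15}.

\begin{cor}\label{sharp}
Suppose that $I$ and $\Sigma$ are finite and non-zero, and let $r=I/(\rho\Sigma^2)$. Then
\[
\chi^*(X\mid V_\rho)-\chi^*(\rho^{-1/2}S\mid V_\rho)\leq\frac{I}{2\rho}\cdot\frac{r\log r-r+1}{(r-1)^2},
\]
the last fraction being $\frac12$ at $r=1$. Equality holds if $X$ has the law of $\sigma S$, where $\sigma>0$ and $\rho\sigma^2\neq1$.
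\end{cor}

\begin{proof}
With $y=\rho t$, the right-hand side of \eqref{integrated} is
\[
\frac I{2\rho}\int_0^\infty\frac{dy}{(1+y)^2(1+ry)},
\]
and partial fractions give the stated value.

Let $X$ have the law of $\sigma S$. Its conjugate variables are $\sigma^{-2}X$, so $I=n(1-\rho\sigma^2)^2/\sigma^2$ and $\rho\sigma^2\one$ is a free Stein kernel. Testing with $P=T$ shows that every kernel satisfies $\langle\one,A-\one\rangle_{\HS}=n(\rho\sigma^2-1)$. By Cauchy--Schwarz, $\rho\sigma^2\one$ is therefore optimal, and $\Sigma^2=n(1-\rho\sigma^2)^2$. Thus $r=1/(\rho\sigma^2)$, and both sides of the inequality equal $\frac n2\left(r^{-1}-1+\log r\right)$.
\end{proof}

In the remaining case $\rho\sigma^2=1$ we have $I=\Sigma=0$, and both sides of \eqref{integrated} vanish.

\end{document}
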